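# A Short Proof for Removable Online Knapsack with Bounded Size Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourvès and Pagourtzis gave a deterministic algorithm for the online unweighted knapsack problem with removable items. They proved that, for every integer $k\ge1$, it is $\gamma_k$-competitive when item sizes are at most $(1-\gamma_k)/\gamma_k^2$, where $\gamma_k=(k-2+\sqrt{k^2+4})/(2k)$. We give a short, self-contained proof of this theorem for the same algorithm, using two classes of items and one quadratic inequality. The argument also covers their second guarantee, $\frac{1-u}{(k-1)u}$ for a size bound $u$ with $(1-\gamma_k)/\gamma_k^2<u\le 1/(k-1)$. We prove it as stated for $k\ge3$. For $k=2$ the statement fails at $u=0.6$, but we recover the ratio by changing the threshold of the algorithm.

**Keywords:** Online Algorithms · Knapsack · Competitive analysis.

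## 1 Introduction

In online knapsack, items are presented one at a time, and each must be packed or given up before the next is seen. If packing is final, no deterministic algorithm has a positive competitive ratio, even when the profit of an item is its size. A tiny first item has to be taken, and it then blocks an item that would fill the knapsack. Iwama and Taketomi [4] showed that the best deterministic ratio becomes $(\sqrt5-1)/2$ once packed items may be removed. Gourvès and Pagourtzis [3] obtained ratios tending to 1 as a known upper bound on the item sizes tends to 0. The purpose of this note is to simplify their analysis.

**Setting and contribution.** The capacity is 1, and every item $o$ has a size $|o|\in(0,u]$, where $u\le1$. The value of a set $X$ is $v(X)=\sum_{o\in X}|o|$, and $X$ is *feasible* if $v(X)\le1$. One item arrives in each round. The algorithm may pack it and may discard any items, but a discarded item is lost, and the solution $S$ must be feasible at the end of the round. The algorithm is *$\rho$-competitive* if its final solution always satisfies $v(S)\ge\rho\,v(S^*)$, where $S^*$ is an optimal feasible set. For an integer $k\ge1$, let

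$$\gamma_k=\frac{k-2+\sqrt{k^2+4}}{2k}\in\left(\tfrac12,1\right),\qquad u_k=\frac{1-\gamma_k}{\gamma_k^2}.$$

The main theorem of [3] (Theorem 1 there) says that an algorithm with threshold $\gamma_k$ is $\gamma_k$-competitive when $u\le u_k$. Its proof is an induction on the ratio over the rounds. It uses four size classes and five numerical properties of $\gamma_k$, four of whose proofs are deferred. It also shows that an overflowing knapsack contains $k$ or $k+1$ non-small items, and examines which classes can occur in these two situations.

Section 2 proves the theorem in full, for every $k$ and every way of resolving the algorithm's arbitrary choices. The simplification comes from one observation. With threshold $1-\delta$, in the only runs that need attention, *no item is larger than $2\delta$*. This forces the number of non-small items in the knapsack to stay constant after the first overflow. It also means that an overflowing set of non-small items becomes feasible when any one of them is deleted. The finer size classes and the determination of the number of items are then unnecessary, and the ratio is computed only once, at the end of the run.

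Section 3 turns to the ratio $\frac{1-u}{(k-1)u}$ for $u_k<u\le\frac1{k-1}$, stated in [3, Theorem 2] for threshold $\gamma_k$ and all $k\ge2$. We prove that statement for $k\ge3$, refute it for $k=2$, and obtain the same ratio for all $k\ge2$ with another threshold. We do not revisit the impossibility results of [3] or its results on lower bounded sizes.

**Related work.** The idea of keeping all small items together with the smallest non-small ones, until a threshold is reached, goes back to Iwama and Taketomi [4]. The algorithm below and the constants $\gamma_k$ are due to Gourvès and Pagourtzis [3]. We also borrow from them the plan of bounding the number of non-small items in an optimum, and the two estimates that close the proof: $1-u$ against $(k-1)u$, and $\delta$ against $\delta/\gamma$. No result of these papers is assumed.

Böckenhauer et al. [1] study removal combined with recourse, which lets a few discarded items be packed again. Fotakis et al. [2] combine recourse with size bounds and give algorithms that do not know $u$ in advance. They also recall the two guarantees of [3], as their Theorems 3 and 7. The proof in [3] is the only earlier proof of the $\gamma_k$ guarantee for general $k$ that we know of.

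## 2 The constant lower bound on the competitive ratio

### 2.1 The algorithm

Fix a *threshold* $\gamma\in(0,1)$ and write $\delta=1-\gamma$. An item is *small* if its size is at most $\delta$, and *big* otherwise. For $\gamma=\gamma_k$, the following is Algorithm 1 of [3], with its tests reordered and its behaviour unchanged.

**Algorithm 1** (threshold $\gamma$)

```
 1: S ← ∅
 2: for each arriving item o do
 3:    if v(S) ≥ γ then reject o
 4:    else
 5:       S ← S ∪ {o};  B ← the set of big items of S
 6:       if v(B) ≤ 1 then
 7:          while v(S) > 1 do remove any small item from S
 8:       else if some subset of B has value in [γ, 1] then
 9:          S ← any such subset
10:       else remove a largest item from S
```

Every round ends with $S$ feasible. This is clear for lines 7 and 9, and line 10 removes an item at least as large as the one just added.

If some round ends with $v(S)\ge\gamma$, then $S$ never changes again and $v(S)\ge\gamma\,v(S^*)$. Call a run *short* if this never happens. In a short run, line 9 is never executed. Line 7 removes nothing, since its last removal would leave $v(S)>1-\delta=\gamma$. Hence each round of a short run is of one of two kinds.

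- A *quiet* round: $v(B)\le v(S)<\gamma$, and nothing is discarded.
- An *overflow*: $v(B)>1$, every feasible subset of $B$ has value less than $\gamma$, and a largest item of $B$ is discarded. The new item is big, as otherwise $B$ would be part of the previous solution.

In particular, a short run keeps all small items. If it has no overflow, it keeps every item and is optimal.

### 2.2 The analysis

**Lemma 1.** *Suppose that $\min(u,\gamma)\le2\delta$. Consider a short run whose first overflow is caused by the $(m+1)$-th big item, and let $T$ be the set of big items in the final solution. Then:*

1. *$T$ has $m$ items, and $v(T)>1-u$;*
2. *no feasible set contains $m+1$ big items;*
3. *every big item has size less than $\gamma-(m-1)\delta$.*

*Proof.* Whichever kind of round it arrives in, an item has size less than $\gamma$. So all sizes are at most $\min(u,\gamma)\le2\delta$.

After an overflow, the big items that remain therefore have value greater than $1-2\delta=\gamma-\delta$. The next big item, if there is one, makes $v(B)>\gamma$, so its round is not quiet. Consequently,

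$$\text{every big item from the $(m+1)$-th on causes an overflow.}\tag{1}$$

Each overflow discards a largest item of $B$. Thus, from the arrival of the $m$-th big item on, the algorithm ends each round holding the $m$ smallest big items seen so far.

*Part 1.* The set $T$ has $m$ items. It was obtained at the last overflow by removing one item, of size at most $u$, from a set of value greater than 1.

*Part 2.* Take any $m+1$ big items, and consider the round in which the last of them arrives. It is an overflow by (1). The other $m$ have total size at least that of the $m$ big items held before this round. So the $m+1$ items have value at least $v(B)>1$.

*Part 3.* Every big item $o$ belongs to $B$ in some overflow, the first $m$ of them in the first overflow. This set $B$ consists of $m+1\ge2$ items: a part of the previous solution, and one new item. Hence $v(B)<\gamma+2\delta=1+\delta$. Delete from $B$ any item other than $o$. That item is big, so the rest is feasible, and therefore has value less than $\gamma$. The rest consists of $o$ and $m-1$ other big items, which gives $|o|+(m-1)\delta<\gamma$. ∎

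We need one fact about $\gamma_k$: it is the only positive root of $k\gamma^2-(k-2)\gamma-1$. This polynomial is negative at 0 and equals $\gamma^2-\delta(1+(k-1)\gamma)$. So, for $0<\gamma\le\gamma_k$,

$$\gamma^2\le\delta\,\bigl(1+(k-1)\gamma\bigr),\qquad\text{that is,}\qquad \gamma-(k-1)\delta\le\frac{\delta}{\gamma}.\tag{2}$$

Equality holds at $\gamma=\gamma_k$, which means that $u_k=1/(1+(k-1)\gamma_k)$.

**Theorem 1.** *Let $k\ge1$ be an integer and $0<\gamma\le\gamma_k$. Algorithm 1 with threshold $\gamma$ is $\gamma$-competitive when $u\le1/(1+(k-1)\gamma)$. In particular, with threshold $\gamma_k$ it is $\gamma_k$-competitive when $u\le(1-\gamma_k)/\gamma_k^2$.*

*Proof.* The algorithm does not use $u$, so we may take $u=1/(1+(k-1)\gamma)$. Then $1-u=(k-1)\gamma u$.

We first check the hypothesis of Lemma 1. If $k=1$, then $\gamma\le\gamma_1<2/3$, so $\gamma<2\delta$. If $k\ge2$, then $\delta/u\ge\delta(1+\gamma)=1-\gamma^2$, while (2) gives $\delta/u\ge\gamma^2$. Adding the two inequalities yields $u\le2\delta$.

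Only short runs with an overflow remain to be considered. Let $m$ and $T$ be as in Lemma 1, let $s$ be the total size of all small items, and let $x$ be the largest size of a big item. Then $v(S)=s+v(T)$, and $v(S^*)\le s+mx$ by part 2. It suffices to show that $v(T)\ge\gamma mx$.

- If $m\le k-1$, part 1 gives $v(T)>1-u=(k-1)\gamma u\ge\gamma mx$.
- If $m\ge k$, part 3 and (2) give $x<\gamma-(k-1)\delta\le\delta/\gamma$, so $v(T)>m\delta>\gamma mx$. ∎

This completes the proof of the main theorem of [3]. The case $k=1$, where $u_1=1$, is the guarantee of Iwama and Taketomi [4].

Under the hypotheses of Theorem 1, line 8 needs to test only one set, namely $B$ without a smallest item. That set has the largest value among the proper subsets of $B$, and it is feasible. For $k\ge2$ this follows from $v(B)<\gamma+2\delta=1+\delta$. For $k=1$, the inequality $\gamma<2\delta$ shows that $B$ has only two items.

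## 3 The decreasing lower bound on the competitive ratio

The same analysis applies when $u$ exceeds $u_k$. We exclude $u=1$, which can occur only for $k=2$ and for which the claimed ratio is 0.

**Theorem 2.** *Let $k\ge2$ be an integer, let $u_k<u\le\frac1{k-1}$ with $u<1$, and put $\rho=\frac{1-u}{(k-1)u}$.*

*(a) Algorithm 1 with threshold $\rho$ is $\rho$-competitive.*

*(b) If $k\ge3$, Algorithm 1 with threshold $\gamma_k$ is also $\rho$-competitive.*

*Proof.* We have $u=1/(1+(k-1)\rho)$, so $u>u_k$ gives $\rho<\gamma_k$. Part (a) is therefore Theorem 1 with $\gamma=\rho$.

For (b), let $\gamma=\gamma_k$. Again only short runs with an overflow matter. Define $T$ and $x$ as before.

Suppose first that $u\le2\delta$. Then Lemma 1 applies, and it suffices to show that $v(T)\ge\rho mx$. For $m\le k-1$ we have $v(T)>1-u=(k-1)\rho u\ge\rho mx$. For $m\ge k$ we have $v(T)>\gamma mx>\rho mx$, exactly as in Theorem 1.

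This covers all $k\ge4$. Indeed, equality in (2) gives $1=k\delta+\delta/\gamma<(k+2)\delta\le2(k-1)\delta$, so $u\le\frac1{k-1}<2\delta$.

There remains $k=3$ with $2\delta<u\le\frac12$. Here $\delta=(5-\sqrt{13})/6>0.23$, so $u>0.46$ and $\rho<0.6$. If $T$ has at least three items, then $v(S)>3\delta>\rho\ge\rho\,v(S^*)$. Otherwise the algorithm never ends a round with three big items, because their number never decreases in a short run. Since any two items fit together, the overflows are caused exactly by the big items from the third on. Thus (1) holds with $m=2$. Parts 1 and 2 of Lemma 1 were deduced from (1) alone, so they hold too, and $v(T)>1-u=2\rho u\ge\rho mx$. ∎

The restriction $k\ge3$ in part (b) cannot be dropped. Take $k=2$, so that $\gamma_2=1/\sqrt2\approx0.7071$ and $u_2=2-\sqrt2\approx0.586$.

**Instance 1.** *Five items arrive, of sizes $0.6$, $0.405$, $0.301$, $0.301$ and $0.4$, in this order.*

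**Proposition 1.** *For $u=0.6$, Algorithm 1 with threshold $\gamma_2$ has competitive ratio at most $0.602$, which is less than $\frac{1-u}{u}=\frac23$.*

*Proof.* All items of Instance 1 are big, and the run is as follows.

| Round | Sizes in $B$ | $v(B)$ | Best value of a feasible subset of $B$ | Discarded |
|---|---|---|---|---|
| 1 | 0.6 | 0.6 | 0.6 | none |
| 2 | 0.6, 0.405 | 1.005 | 0.6 | 0.6 |
| 3 | 0.405, 0.301 | 0.706 | 0.706 | none |
| 4 | 0.405, 0.301, 0.301 | 1.007 | 0.706 | 0.405 |
| 5 | 0.301, 0.301, 0.4 | 1.002 | 0.701 | 0.4 |

Every entry of the fourth column is below $\gamma_2$. The algorithm ends with value $0.602$, whereas the first and last items together have value 1. ∎

Here $u>2\delta$, and the number of big items held grows from one to two after an overflow. The proof of [3, Theorem 2] relies on this number being constant. The bound on the best achievable ratio announced in [3] is nevertheless correct, by Theorem 2(a).

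## 4 Conclusion and directions for future work

The $\gamma_k$ guarantee rests on a simple description of the runs that never reach the threshold: after the first overflow, the algorithm keeps the $m$ smallest big items, for a fixed $m$. If $m\le k-1$, the $m$ items held fill more than $1-u$ of the knapsack. If $m\ge k$, all big items have sizes within a factor $\gamma_k$ of one another.

The gaps between the lower and upper bounds of [3] are not addressed here. It would be interesting to know whether a similar description shortens the analysis of the adaptive algorithms of [2], whose parameters change during the run.
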